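# The connection problem for the second Calogero–Painlevé system: real solutions and quantum transition probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the confining real form of the second Calogero–Painlevé system. It describes $n$ particles with repulsive Calogero interaction in a quartic well that splits in two as time goes on. For every $n$, every positive coupling, every real bias and almost every real solution, we find the asymptotics as $t\to\pm\infty$ and explicit connection formulae. The numbers of particles in the two wells and their actions are read off from the eigenvalues of an explicit Hermitian matrix. We also treat the quantum system on symmetric states, for every coupling $\kappa>0$. Up to the phases of the individual asymptotic states, its scattering matrix is the matrix of orthonormal multivariable Al-Salam–Carlitz polynomials. Complex solutions, including those attached to the Tracy–Widom laws, are not covered.

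## 1. Introduction and main results

### 1.1. The system and its connection problem

Takasaki's second Calogero–Painlevé system [Tak] couples $n$ copies of Painlevé II by the Calogero force. Rumanov [Rum] related it to the Tracy–Widom laws with even $\beta$, and Bertola, Cafasso and Rubtsov [BCR] found its Lax pair.

Its and Prokhorov [IP] began the asymptotic theory. They treated special families of Stokes data for $n=3$ at the coupling of $\beta=6$, and posed the problem of other data. Wang and Xu [WX] have since analyzed a special family for all $n\ge3$ and obtained the tails of the law with $\beta=2n$. For one particle, connection formulae for general data are known [IK, Kap, FIKN]. We obtain such formulae for every $n$, in the real form

$$x_j''=tx_j-2x_j^3+\theta+2g^2\sum_{k\ne j}\frac1{(x_j-x_k)^3},\qquad g>0,\quad\theta\in\mathbb R. \tag{1.1}$$

This is the system of [IP] with $x_j,\theta$ replaced by $ix_j,i\theta$. The Tracy–Widom solutions have imaginary $g$ and are not included. Real solutions of (1.1) exist for all $t$, and we identify those that differ by a permutation. The external potential has one well as $t\to-\infty$ and two wells, near $\pm\sqrt{t/2}$, as $t\to\infty$.

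### 1.2. Actions and angles

Given a real solution, form the Hermitian matrices

$$x=\operatorname{diag}(x_j),\qquad p_{jj}=x_j',\qquad p_{jk}=\frac{ig}{x_j-x_k}. \tag{1.2}$$

Then $c:=i[p,x]=g(nP-1)$, where $P$ projects on $v=(1,\dots,1)/\sqrt n$. Put

$$\omega=\sqrt{-t},\ \ \xi=0\quad(t<0);\qquad\omega=\sqrt{2t},\ \ \xi=\operatorname{sign}x\quad(t>0).$$

We call the eigenspaces of $\xi$ the *wells*. A subscript $d$ denotes the part of an operator that commutes with $\xi$. Define

$$a=\frac{\omega(x-\xi\omega/2)+ip_d}{\sqrt{2\omega}},\qquad L=a^*a,\qquad\tilde L=aa^*=L+c_d .$$

The *actions* $\ell_j\ge0$ are the eigenvalues of $L$, and $\xi_j$ is the value of $\xi$ on the well of $\ell_j$. In each well, $\tilde L$ has the spectrum of $L$ and is a rank-one perturbation of $L-g$. By interlacing, actions in one well are at least $g$ apart.

Call the actions *regular* if they are positive and these gaps exceed $g$. The unit eigenvectors $e_j$ of $L$ and $\tilde e_j$ of $\tilde L$ can then be fixed by $\langle v,e_j\rangle>0$ and $\langle v,\tilde e_j\rangle>0$. The *angles* are defined by $a^*\tilde e_j=\sqrt{\ell_j}\,e^{i\varphi_j}e_j$.

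These are the usual action-angle variables of the Calogero oscillator [Rui, Nek]. In the basis $\tilde e_j$ of a well, with products taken over that well,

$$(a^*)_{ij}=\frac{g\sqrt{\ell_j}\,e^{i\varphi_j}}{\ell_i-\ell_j+g}\prod_{k\ne i}\Big(1+\frac g{\ell_i-\ell_k}\Big)^{1/2}\prod_{k\ne j}\Big(1-\frac g{\ell_j-\ell_k}\Big)^{1/2}.$$

The positions are the eigenvalues of $\xi\omega/2+(a+a^*)/\sqrt{2\omega}$, so asymptotics of $(\ell,\varphi)$ give asymptotics of the particles. A solution is *captured* if its actions are defined and bounded for large positive $t$.

### 1.3. The connection formulae

Put $\tau=e^{-2\pi g}$, $[n]=(1-\tau^n)/(1-\tau)$ and

$$A_j(Y)=\prod_{k\ne j}\frac{\tau Y_j-Y_k}{Y_j-Y_k},\qquad\bar A_j(Y)=\prod_{k\ne j}\frac{\tau^{-1}Y_j-Y_k}{Y_j-Y_k}.$$

Let $d_{jk}=\ell_j-\ell_k-\theta(\xi_j-\xi_k)/2$. Let $\eta_{jk}=1$ if $\xi_j=\xi_k$, and $\eta_{jk}=\frac12$ otherwise. We need three phases:

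$$\Theta_j(\ell,\xi)=\sum_{k\ne j}\arg\frac{\Gamma(\eta_{jk}+id_{jk})^2}{\Gamma(\eta_{jk}+i(d_{jk}+g))\,\Gamma(\eta_{jk}+i(d_{jk}-g))},$$

$$\delta^-(\ell)=\tfrac23\omega^3+\ell\ln(8\omega^3)-\arg\Gamma(1+i\ell)-\tfrac{3\pi}4,$$

$$\delta^+(\ell,\xi)=-\tfrac13\omega^3+(2\ell-\theta\xi)\ln(2\omega^3)-\arg\big[\Gamma(1+i\ell)\Gamma(\tfrac12+i(\ell-\theta\xi))\big]-\tfrac{3\pi}4 .$$

**Theorem 1.1.** *Let $n\ge1$, $g>0$ and $\theta\in\mathbb R$.*

*(1) The actions of every real solution of (1.1) have limits $\ell^-_j$ as $t\to-\infty$. If $\ell^-$ is regular, there are constants $\alpha^-_j$ such that*

$$\varphi_j(t)=\alpha_j^--\delta^-(\ell_j^-)-\Theta_j(\ell^-,0)+o(1).$$

*Each regular $\ell^-$, with each $\alpha^-\in(\mathbb R/2\pi\mathbb Z)^n$, belongs to exactly one solution.*

*(2) For such a solution put $Y_j=e^{-2\pi\ell_j^-}$, $s_j=\big(\bar A_j(Y)(Y_j^{-1}-1)\big)^{1/2}e^{i\alpha_j^-}$ and*

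$$\mathsf B_{jk}=\frac{(1-\tau)\sqrt{A_j(Y)}\,Y_jY_k\,s_k}{Y_k-\tau Y_j},\qquad\mathsf X=2\sinh(\pi\theta)\operatorname{diag}(Y_j)-\mathsf B-\mathsf B^*. \tag{1.3}$$

*The solution is captured if and only if $\det\mathsf X\ne0$.*

*(3) Let $\det\mathsf X\ne0$, and let $X_j$ be the eigenvalues of $\mathsf X$, with eigenvectors $(F_{jk})_k$. As $t\to\infty$, after renumbering,*

$$\xi_j=\operatorname{sign}X_j,\qquad\ell_j(t)\to\ell_j^+=\frac{\theta\xi_j}2-\frac1{2\pi}\ln|X_j|. \tag{1.4}$$

*If $\ell^+$ is regular, then $\varphi_j(t)=\alpha_j^+-\delta^+(\ell_j^+,\xi_j)-\Theta_j(\ell^+,\xi)+o(1)$, where*

$$\alpha_j^+=\arg\Big[\xi_j\Big(1+X_j\frac{\sum_ks_kF_{jk}}{\sum_k\sqrt{A_k(Y)}\,F_{jk}}\Big)\Big]. \tag{1.5}$$

*(4) For almost all real initial data, $\ell^-$ is regular, $\det\mathsf X\neq0$, and $\ell^+$ is regular.*

Thus the number of particles that end in the right well is the number of positive eigenvalues of $\mathsf X$. For $n=1$ and $\theta=0$ these are the formulae of Its and Kapaev [IK], whose Stokes parameter is $is_1$.

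### 1.4. The quantum system

Fix $\hbar>0$ and $\kappa>0$. Put $g=\hbar\kappa$ and $q=e^{-2\pi\hbar}$, so that $\tau=q^\kappa$. Let $s_{jk}$ be the transpositions and $D_j=\partial_j+\kappa\sum_{k\ne j}(x_j-x_k)^{-1}(1-s_{jk})$ the Dunkl operators. On $L^2(\mathbb R^n,\prod_{j<k}|x_j-x_k|^{2\kappa}dx)$ consider

$$i\hbar\,\partial_t\psi=H(t)\psi,\qquad H(t)=\sum_j\Big(\frac{p_j^2}2+\frac12\Big(x_j^2-\frac t2\Big)^2-\theta x_j\Big),\qquad p_j=-i\hbar D_j,$$

with propagator $\mathcal T(t,t')$. On symmetric functions this is the quantization of (1.1) with pair potential $\hbar^2\kappa(\kappa-1)(x_j-x_k)^{-2}$; compare [MB].

Let $a_j=(u_j+\hbar D_j)/\sqrt2$ act in variables $u$. For a partition $\lambda$, let $h_\lambda(u)$ be the normalized result of applying the Jack polynomial $P_\lambda^{(1/\kappa)}(a_1^*,\dots,a_n^*)$ to $e^{-|u|^2/2\hbar}$. The incoming state $\psi_\lambda^-(t)$ is $h_\lambda(\sqrt\omega\,x)$, normalized.

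An outgoing state has $k$ particles on the right, $0\le k\le n$. It is labeled by partitions $\mu,\nu$ with at most $k$ and $n-k$ parts. We encode these by the point

$$X=\big(e^{\pi\theta}q^{\mu_j}\tau^{k-j}\ \ (j\le k);\quad-e^{-\pi\theta}q^{\nu_j}\tau^{n-k-j}\ \ (j\le n-k)\big),$$

and write $\mathcal X$ for the set of all such points. The state $\psi^+_X(t)$ is the normalized symmetrization of $h_\mu(\sqrt\omega(x'-\omega/2))\,h_\nu(\sqrt\omega(x''+\omega/2))$, where $x=(x',x'')\in\mathbb R^k\times\mathbb R^{n-k}$.

Define a probability measure on $\mathcal X$ by

$$\mathsf w(X)=N_k\prod_j|X_j|\,(qe^{-\pi\theta}X_j;q)_\infty(-qe^{\pi\theta}X_j;q)_\infty\prod_{\{i,j\}}|X_i|^{2\kappa}\Big(1-\frac{X_j}{X_i}\Big)\frac{(qX_j/(\tau X_i);q)_\infty}{(\tau X_j/X_i;q)_\infty}. \tag{1.6}$$

In each pair, $X_i$ is the point of larger modulus if the signs agree, and the positive point otherwise. The constants $N_k$ are fixed by total mass one and by

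$$\frac{N_{k-1}}{N_k}=\prod_{m=0}^{n-k-1}\Xi(-e^{-2\pi\theta}\tau^{m-k+1}),\qquad\Xi(u)=|u|^{1-2\kappa}\frac{(qu/\tau;q)_\infty(\tau/u;q)_\infty}{(\tau u;q)_\infty(q/(\tau u);q)_\infty}.$$

Let $Q_\lambda$ be the Macdonald polynomial $P_\lambda(X;q,\tau)$ minus its projection, in $\ell^2(\mathsf w)$, on the symmetric polynomials of lower degree. These are the multivariable Al-Salam–Carlitz polynomials [BF2, Sto].

**Theorem 1.2.** *Let $n\ge1$, $\hbar>0$, $\kappa>0$ and $\theta\in\mathbb R$. The symmetric subspace has orthonormal bases $\{\Phi_\lambda^-\}$ and $\{\Phi_X^+\}$ such that, after multiplication by $t$-dependent unimodular factors,*

$$\mathcal T(0,t)\psi_\lambda^-(t)\to\Phi_\lambda^-\quad(t\to-\infty),\qquad\mathcal T(0,t)\psi_X^+(t)\to\Phi_X^+\quad(t\to\infty)$$

*in norm, and*

$$\langle\Phi_X^+,\Phi_\lambda^-\rangle=\sqrt{\mathsf w(X)}\;Q_\lambda(X)/\|Q_\lambda\|.$$

*In particular, the transition $\lambda\to X$ has probability $\mathsf w(X)Q_\lambda(X)^2/\|Q_\lambda\|^2$.*

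The ground state therefore produces the law $\mathsf w$, a $q$-analogue of the Gaussian $\beta$-ensemble with $\beta=2\kappa$.

### 1.5. Method and remaining questions

We solve the direct monodromy problem asymptotically, as in the isomonodromy method [FIKN]. In the real form (1.1) the Lax pair is unitary on the positive spectral half-line. Errors are then controlled by Duhamel's formula, even when the entries are unbounded operators.

Several ingredients come from earlier work.

- Compatible Schrödinger equations were used to solve Landau–Zener models in [SYCPS], and a different, vector-valued Painlevé II system in [Sin].
- Matching at a level crossing follows [Hag].
- Taking commuting operators from powers of a quantum Lax matrix is the device of [NS].

We do not describe the solutions with $\det\mathsf X=0$, and we do not compute the unimodular factors in Theorem 1.2. The connection problem for general complex data remains open.

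### 1.6. Plan of the paper

Section 2 sets up the Lax pair for both cases at once. Section 3 constructs the global parametrix. Sections 4 and 5 treat $t\to\infty$ and $t\to-\infty$, and Section 6 proves the theorems. The special functions are collected in Appendices A–C.

## 2. Lax pair

### 2.1. Two realizations of noncommutative Painlevé II

*Classical case.* By [BCR], after a $t$-dependent unitary conjugation preserving the line of $v$, the matrices (1.2) satisfy $x'=p$ and $p'=tx-2x^3+\theta$. We use this gauge, which does not affect actions and angles. Put $\mathcal E=\mathfrak D=\mathbb C^n$, $\hbar=0$, $\mathcal H=0$ and $\mathcal T=1$.

*Quantum case.* Let $\mathcal E$ consist of the functions symmetric in $x_2,\dots,x_n$, and let $P$ project on the fully symmetric ones. Put $x=x_1$, $p=p_1$ and $\mathcal H=H/\hbar$. On Schwartz functions,

$$i[\mathcal H,x]=p,\qquad i[\mathcal H,p]=tx-2x^3+\theta.$$

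The operator $H_0=\sum(p_j^2+x_j^4)$ is essentially self-adjoint on $C_0^\infty$ [AH]. Let $\mathfrak D$ be the domain of its closure in $\mathcal E$. The operators $p_j$ and $x_j^2$ are bounded relative to $H_0^{1/2}$. Expanding $\operatorname{Re}\langle|x|^2\psi,H_0\psi\rangle$ shows that $x_jp_j$ is bounded relative to $H_0$. By Kato's theorem [Kat], all propagators below are unitary and preserve $\mathfrak D$. Commutator identities extend to $\mathfrak D$ as identities of forms.

In both cases

$$c=i[p,x]=\hbar-g+ngP.$$

With Pauli matrices $\sigma_k$, define

$$U=(4z^2+t-2x^2)\sigma_3+\Big(4zx-\frac\theta z\Big)\sigma_1-2p\sigma_2,\qquad V=z\sigma_3+x\sigma_1 .$$

Direct multiplication gives

$$\partial_tU+i[\mathcal H+V,U]=\sigma_3, \tag{2.1}$$

$$U^2=16z^4+8tz^2+\theta^2z^{-2}+4p^2+(t-2x^2)^2-8\theta x+8zc\,\sigma_3+4(cx+xc)\sigma_1. \tag{2.2}$$

Let $\mathcal T_z$ be the propagator of $\mathcal H+V$. Then $\mathcal T_0$ commutes with $\sigma_1$, and $\mathcal T$ commutes with $c$ and $\sigma_3$.

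### 2.2. Approximate solutions

A *curve at time $t$* is a bounded, piecewise $C^1$ map $\Psi:(0,\infty)\to\mathfrak D\otimes\mathbb C^2$, with finitely many jumps, for which the limits

$$\Psi_0=\lim_{z\to0}z^{-i\theta\sigma_1}\Psi(z),\qquad\Psi_\infty=\lim_{z\to\infty}z^{ic}e^{i(4z^3/3+tz)\sigma_3}\Psi(z)$$

exist in $\mathcal E\otimes\mathbb C^2$. Its *defect* $\operatorname{def}\Psi$ is $\int_0^\infty\|i\Psi'-U\Psi\|\,dz$ plus the norms of the jumps. We write $\|\Psi\|$ for the supremum norm. Since $U$ is symmetric, $\|\Psi\|\le\|\Psi_\infty\|+\operatorname{def}\Psi$.

**Lemma 2.1.** *For curves $\Psi^1,\Psi^2$ at times $t_1,t_2$,*

$$\big|\langle\Psi_0^1,\mathcal T_0(t_1,t_2)\Psi_0^2\rangle-\langle\Psi_\infty^1,\mathcal T(t_1,t_2)\Psi_\infty^2\rangle\big|\le\|\Psi^2\|\operatorname{def}\Psi^1+\|\Psi^1\|\operatorname{def}\Psi^2.$$

*Proof.* Duhamel's formula and (2.1) give, as forms on $\mathfrak D\otimes\mathbb C^2$,

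$$i\partial_z\mathcal T_z(t_1,t_2)=\int_{t_2}^{t_1}\mathcal T_z(t_1,t)\sigma_3\mathcal T_z(t,t_2)\,dt=U(t_1)\mathcal T_z-\mathcal T_zU(t_2).$$

Hence the variation of $\langle\Psi^1(z),\mathcal T_z\Psi^2(z)\rangle$ is at most the right side of the claim. Its limit at $z=0$ is the first term on the left.

As $z\to\infty$, the operator $e^{izt_1\sigma_3}\mathcal T_ze^{-izt_2\sigma_3}$ tends strongly to $\mathcal T$. Indeed, its generator is $\mathcal H+e^{2izt\sigma_3}\sigma_1x$. In Duhamel's formula, approximate the continuous function $x\mathcal T(t,t_2)\psi$, for $\psi\in\mathfrak D\otimes\mathbb C^2$, by a step function with values in that domain, and integrate by parts.

The remaining oscillating factors commute with $\mathcal T$ and range over a compact set. So the limit at infinity is the second term. ∎

In the classical case, exact solutions are curves, by the standard asymptotics at the two singular points. The map $\Psi_\infty\mapsto\Psi_0$ on them is a unitary matrix $C(t)$. Lemma 2.1 gives $\mathcal T_0(0,t)C(t)=C(0)$. Therefore

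$$\Sigma=C(t)^*\sigma_\theta C(t),\qquad\sigma_\theta:=\sigma_1\cosh\pi\theta+\sinh\pi\theta, \tag{2.3}$$

is independent of $t$. The lemma also gives $\|\Psi_0-C(t)\Psi_\infty\|\le\operatorname{def}\Psi$ for every curve. We write $\Sigma_{11},\Sigma_{21}$ for the blocks of $\Sigma$ relative to $\sigma_3$.

## 3. Preliminary transformations and global parametrix

### 3.1. Oscillator variables

In the classical case let $\mathcal F=\mathbb C^n$. Whenever we construct curves, we assume that $a(t)$ is bounded.

In the quantum case with $t<0$, let $\mathcal F$ consist of polynomials times $e^{-|u|^2/2\hbar}$, symmetric in $u_2,\dots,u_n$. Put $a=a_1$, and let $I_t:\mathcal F\to\mathcal E$ be the isometric dilation $u=\sqrt\omega\,x$.

For $t>0$, take families $(f_\varsigma)$ of polynomials times the Gaussian, indexed by $\varsigma\in\{\pm1\}^n$. On the component $\varsigma$, keep only the pairs with $\varsigma_j=\varsigma_k$ in the weight and in the Dunkl operators. Permutations act on $u$ and $\varsigma$ together, and $\mathcal F$ consists of the families symmetric in the indices $2,\dots,n$. Put $a=a_1$, $\xi=\varsigma_1$ and

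$$I_tf=\sum_\varsigma\omega^{m_\varsigma}\chi_0(|x-\omega\varsigma/2|)\,f_\varsigma\big(\sqrt\omega(x-\omega\varsigma/2)\big).$$

Here $\chi_0$ is a fixed cutoff equal to $1$ near $0$, and the exponents $m_\varsigma$ make $I_t$ asymptotically isometric. The map $I_t$ commutes with $P$ and $c$. We omit it when writing curves.

In all cases $[a,a^*]=c_d$ and

$$x=\frac{\xi\omega}2+\frac{a+a^*}{\sqrt{2\omega}},\qquad p=-i\sqrt{\omega/2}\,(a-a^*)+O(\omega^{-1}). \tag{3.1}$$

Quantum estimates are meant on a fixed finite-dimensional subspace of $\mathcal F$. The relations (3.1) may be multiplied. Apart from exponentially small cutoff terms, the remainder comes from factors $(x_1-x_j)^{-1}$ joining different wells, and these are $O(\omega^{-1})$ with all their $u$-derivatives.

### 3.2. Blocks

The quantum space $\mathcal F$ is an orthogonal sum of finite-dimensional *blocks*, invariant under $L,\tilde L,\xi,c$. They are labeled by $\lambda$ for $t<0$ and by $(k,\mu,\nu)$ for $t>0$. We use the following standard facts on nonsymmetric Jack polynomials [KS, BF1], applied in each well.

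- Each block contains one symmetric line. Its unit vector $v$ is $h_\lambda$, or the normalized symmetrization of $h_\mu h_\nu$.
- For a well with $k$ particles and partition $\mu$, put $\ell_j=\hbar\mu_j+g(k-j)$. In that well $\tilde L$ has simple eigenvalues $\ell_j+\hbar$, where $j$ is the first index of a run of equal parts. The operator $L$ has simple eigenvalues $\ell_j$, where $j$ is the last index of a run. We call the unit eigenvectors $\tilde e_j$ and $e_j$.
- The vector $a^*\tilde e_j$ is proportional to the vector $e_j$ of the block with one more box in row $j$.

In the classical case $\mathcal F$ is a single block, with $\hbar=0$.

Within a run, $\ell_{j+1}=\ell_j-g$. So in both cases, in each well,

$$\frac{\det(u-L-\hbar+g)}{\det(u-\tilde L)}=\prod_j\frac{u-\ell_j-\hbar+g}{u-\ell_j-\hbar}. \tag{3.2}$$

The two operators on the left differ by the compression of $ngP$ to the well. Taking residues of (3.2) and of its reciprocal gives

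$$n|\langle v,\tilde e_j\rangle|^2=\prod_{k\ne j}\Big(1+\frac g{d_{jk}}\Big),\qquad n|\langle v,e_j\rangle|^2=\prod_{k\ne j}\Big(1-\frac g{d_{jk}}\Big), \tag{3.3}$$

with products over the well. We choose these overlaps positive when they are nonzero. In the quantum case $a^*\tilde e_j$ is then a positive multiple of $e_j$, because the Pieri coefficients of Jack polynomials are positive.

### 3.3. Global parametrix

Put $z=\omega y/2$, $\varepsilon=\sqrt2\,\omega^{-3/2}$ and $\hat U=\omega^{-2}U$. The spectral equation becomes $i\varepsilon^2\partial_y\Psi=\hat U\Psi$. With $w=\sqrt{1+y^2}$, introduce the following quantities.

| | $t<0$ | $t>0$ |
|---|---|---|
| $U_0$ | $(y^2-1)\sigma_3$ | $y^2\sigma_3+y\xi\sigma_1$ |
| $\rho$ | $\pm(y^2-1)$ | $\pm yw$ |
| $\varepsilon^2S$ | $\pm(y^3/3-y)$ | $\pm w^3/3$ |
| $r$ | $(y-1)/(y+1)$ | $(w-1)/(w+1)$ |
| turning point $y_0$ | $1$ | $0$ |

By (2.2) and (3.1),

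$$\hat U=U_0+O\big(\varepsilon(1+y)+\varepsilon^2/y\big),\qquad\hat U'=U_0'+O(\varepsilon+\varepsilon^2/y^2),$$

$$\hat U^2=\rho^2+2\varepsilon^2W+O(\varepsilon^3+\varepsilon^4/y^2),\qquad W=L+\tilde L-\theta\xi+\xi c_d\sigma_1+yc\,\sigma_3. \tag{3.4}$$

The *outer region* is $|y-y_0|\ge\varepsilon^{3/4}$, $y\ge\varepsilon^{7/4}$.

**Lemma 3.1.** *Let $\Pi$ project on the $\rho$-eigenspace of $U_0$. Let $\psi(y)\in\operatorname{Ran}\Pi$ be a bounded solution, with components in a fixed block, of $\Pi(i\psi'-W\psi/\rho)=0$. On each interval of the outer region there is a function*

$$\Psi=e^{-iS}\big(\psi+O(\varepsilon^{1/4}/(1+y))\big)$$

*with defect $O(\varepsilon^{1/4})$.*

*Proof.* Put $\phi=\psi/(2\rho)$, $\chi=-(i\psi'-W\psi/\rho)/(2\rho)$ and

$$\Psi=e^{-iS}\big[(\hat U+\rho)\phi+\varepsilon^2\chi\big].$$

Then

$$e^{iS}(i\varepsilon^2\partial_y-\hat U)\Psi=(\rho^2-\hat U^2)\phi+i\varepsilon^2\big((\hat U+\rho)\phi\big)'+\varepsilon^2(\rho-\hat U)\chi+i\varepsilon^4\chi'.$$

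The terms of order $\varepsilon^2$ are $-W\psi/\rho+i\psi'+2\rho\chi=0$.

Let $D=|y-y_0|$. Then $\phi=O(D^{-1}(1+y)^{-1})$ and $\chi=O(D^{-2}(1+y)^{-1})$, and each derivative costs a factor $D^{-1}$. By (3.4), the remaining terms divided by $\varepsilon^2$ are

$$O\big(\varepsilon D^{-2}+\varepsilon^2D^{-3}+\varepsilon^2y^{-2}D^{-1}\big).$$

This has integral $O(\varepsilon^{1/4})$ over the outer region. The same bounds give the estimate for $\Psi$. ∎

For $t<0$ write $\psi=(f,0)$ or $(0,f)$, according to the sign $\pm$. For $t>0$ write $\psi=(u_+f,u_-\xi f)$ or $(-u_-\xi f,u_+f)$, where $u_\pm^2=(1\pm y/w)/2$. In the second case the compression of $W$ is

$$L+\tilde L-\theta\xi\pm\big(wc_d+y(c-c_d)\big).$$

In both cases the equation for $\psi$ becomes

$$i\frac{df}{dr}=\Big[\frac{M_\pm}r+\frac{c_d+r^{-1/2}(c-c_d)}{1-r}\Big]f,\qquad M_+=\tilde L-\frac{\theta\xi}2,\quad M_-=-L+\frac{\theta\xi}2. \tag{3.5}$$

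For $t<0$ we have $c=c_d$, so the square root is absent.

The solution that behaves like $r^{-iM_\pm}f_0$ at $r=0^+$ behaves like $(1-r)^{ic}R_\pm f_0$ at $r=1$. This defines unitary operators $R_\pm$ on each block. As $z\to\infty$, we have $z(1-r)\to\omega$ and $S=\pm(4z^3/3+tz)+o(1)$. The corresponding curves therefore have

$$\Psi_\infty=(\omega^{ic}R_+f_0,\,0)\quad\text{or}\quad(0,\,\omega^{ic}R_-f_0).$$

**Lemma 3.2.** *With products over $k=1,\dots,n$,*

$$\langle v,R_+\tilde e_j\rangle=\langle v,\tilde e_j\rangle\,\Gamma(1-ing)\prod_k\frac{\Gamma(\eta_{jk}-id_{jk})}{\Gamma(\eta_{jk}-i(d_{jk}+g))},$$

$$\langle v,R_-e_j\rangle=\langle v,e_j\rangle\,\Gamma(1-ing)\prod_k\frac{\Gamma(\eta_{jk}+id_{jk})}{\Gamma(\eta_{jk}+i(d_{jk}-g))}.$$

The proof is in Appendix A. With (3.3) and the reflection formula for $\Gamma$, the lemma gives

$$|\langle v,R_+\tilde e_j\rangle|^2=\frac{A_j}{[n]},\qquad|\langle v,R_-e_j\rangle|^2=\frac{\tau^{n-1}\bar A_j}{[n]}. \tag{3.6}$$

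Here $A_j,\bar A_j$ are evaluated at $Y_k=e^{-2\pi\ell_k}$ for $t<0$, and at $X_k=\xi_ke^{\pi\theta\xi_k-2\pi\ell_k}$ for $t>0$.

## 4. Asymptotics as $t\to\infty$

### 4.1. Local parametrix near $y=0$

**Proposition 4.1.** *Let $\tilde e,e$ be unit vectors in the well $\xi=\pm1$, with $a^*\tilde e=\sqrt\ell\,e$ and $ae=\sqrt\ell\,\tilde e$. There are curves $\Psi^\uparrow,\Psi^\downarrow$ of defect $O(\varepsilon^{1/4})$ such that*

$$\Psi_\infty^\uparrow=(\omega^{ic}R_+\tilde e,0),\qquad\Psi_\infty^\downarrow=(0,\omega^{ic}R_-e),$$

$$\sigma_\theta\Psi_0^\uparrow=\xi e^{\pi\theta\xi-2\pi\ell}\,\Psi_0^\uparrow+\xi\,m(\ell,\xi)\,e^{i\delta^+(\ell,\xi)}\Psi_0^\downarrow .$$

*The function $m$ is continuous, and positive for $\ell>0$.*

*Proof.* For $y\le\varepsilon^{3/4}$ put $y=\varepsilon\zeta/2$. In the spin basis $(1,\xi)/\sqrt2$, $(-\xi,1)/\sqrt2$, the equation reads

$$i\partial_\zeta\Psi=\left[\begin{pmatrix}\zeta/4-\theta\xi/\zeta&a\\a^*&-\zeta/4+\theta\xi/\zeta\end{pmatrix}+O\big(\varepsilon(1+\zeta^2)\big)\right]\Psi .$$

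On the span of $(\tilde e,0)$ and $(0,e)$, the main part is the model (B.3) with $\vartheta=\theta\xi$. Its solutions have defect $O(\varepsilon^{1/4})$ in this region.

At the boundary of the region, $S=1/(3\varepsilon^2)+\zeta^2/8+O(\varepsilon)$ and $r=(\varepsilon\zeta/4)^2(1+O(y^2))$. So the outer solution with data $(f_1\tilde e,f_2e)$ matches the model solution with coefficients

$$k=e^{-i\sigma_3/(3\varepsilon^2)}(\varepsilon/4)^{-i(2\ell-\vartheta)\sigma_3}(f_1,f_2),$$

up to a jump $O(\varepsilon^{1/4})$.

By Appendix B, the operator $\xi\sigma_1$ at the origin acts on these coefficients as $1-2k^\circ k^{\circ*}$, with $k^\circ$ given by (B.4). The diagonal term follows from

$$(1-2|k_1^\circ|^2)\cosh\pi\vartheta+\sinh\pi\vartheta=e^{\pi\vartheta-2\pi\ell}.$$

In the variables $f$, the lower left entry is $-2k_2^\circ\overline{k_1^\circ}\,e^{-i\omega^3/3}(8\omega^3)^{i(2\ell-\vartheta)}$. Its argument is $\delta^+$. ∎

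### 4.2. Capture

**Proposition 4.2.** *If a classical solution is not captured, then $\det\Sigma_{11}=0$.*

*Proof.* Put $h=\omega^{-4}(4p^2+(t-2x^2)^2)$ and $m^2=\|h\|$. The time derivative of the energy is $-\frac12\operatorname{tr}(x^2-t/2)$. So the energy is $O(t^2)$, and $m=O(1)$, $x=O(\omega)$. Capture means $m=O(\varepsilon)$. We may therefore take a sequence $t\to\infty$ with $\varepsilon/m\to0$.

*A spectral subspace.* By (2.2),

$$\hat U^2=y^4+y^2+\varepsilon^4\theta^2y^{-2}+N(y),\qquad N(y)=h+O(\varepsilon^2)+2\varepsilon^2yc\,\sigma_3,$$

where the $O$-term is independent of $y$. The spectrum of $h$ omits an interval of length $m^2/n$ in $(0,m^2)$. For $y\le1$, let $\Pi(y)$ be the spectral projection of $N(y)$ above this gap.

This projection commutes with $\hat U$, and $\Pi',\Pi''=O(\varepsilon^2/m^2)$. The evolutions generated by $\hat U$ and by $\hat U\Pi$ therefore agree on $\operatorname{Ran}\Pi$ up to $o(1)$. Indeed, they agree exactly once $i\varepsilon^2[\Pi',\Pi]$ is added to both generators. The positive, zero and negative spectra of $\hat U\Pi$ are separated by a constant times $m+y$.

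*Near the origin.* Fix a large $\varrho$, and put $y=\varepsilon^2\zeta/m$ with $\zeta\le\varrho$. The equation becomes

$$i\partial_\zeta\Psi=(J-\theta\sigma_1/\zeta+o(1))\Psi,$$

where $J$ anticommutes with $\sigma_1$ and $J^2=h/m^2+o(1)$. Along a subsequence $J$ converges, and the limit has a unit eigenvector $e$ with eigenvalue $1$. On the span of $\sigma_1e$ and $e$ we obtain the model (B.1).

By Appendix B there are exact solutions $\Psi^\uparrow,\Psi^\downarrow$ of unit norm with $\sigma_\theta\Psi_0^\uparrow=\Psi_0^\downarrow+o(1)$. At $\zeta=\varrho$ they lie within $O(1/\varrho)+o(1)$ of the positive and the negative subspace of $\hat U\Pi$, respectively.

*Transport to infinity.* We use the adiabatic theorem [JRS]. For a matrix generator $G(y)$ and a spectral subspace with gap $\gamma(y)$, the transition amplitude is at most a constant times

$$\varepsilon^2\Big(\sup\frac{\|G'\|}{\gamma^2}+\int\Big(\frac{\|G''\|}{\gamma^2}+\frac{\|G'\|^2}{\gamma^3}\Big)dy\Big).$$

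On $[\varrho\varepsilon^2/m,1]$ take $G=\hat U\Pi$. Then $G'=O(1+\varepsilon^2y^{-2})$ and $G''=O(1+\varepsilon^2y^{-3})$, so the bound is $O(\varrho^{-2}+\varepsilon^2/m^2)$. On $[1,\infty)$ take $G=\hat U$, with a gap of order $y^2$. The bound is $O(\varepsilon^2)$.

Thus $\Psi_\infty^\uparrow$ and $\Psi_\infty^\downarrow$ lie within $O(1/\varrho)+o(1)$ of the subspaces $\sigma_3=1$ and $\sigma_3=-1$. The smallest singular value of $\Sigma_{11}$ is therefore $O(1/\varrho)$ for every $\varrho$. ∎

## 5. Asymptotics as $t\to-\infty$

### 5.1. Local parametrices near $y=0$ and $y=1$

Define

$$b^*=a^*\Big(\frac{1-e^{-2\pi\tilde L}}{\tilde L}\Big)^{1/2}e^{i\delta^-(\tilde L)},\qquad\mathsf Y=R_+e^{-2\pi\tilde L}R_+^*,\qquad\mathsf B=e^{-\pi c}R_-e^{-\pi L}b^*R_+^* .$$

**Proposition 5.1.** *There is a unitary operator $C_t$ on $\mathcal F\otimes\mathbb C^2$ such that, for each $f$, some curve of defect $O(\varepsilon^{1/4})$ has $\Psi_\infty=f$ and $\Psi_0=C_tf$. The $(1,1)$ and $(2,1)$ blocks of $\omega^{-ic}C_t^*\sigma_\theta C_t\,\omega^{ic}$ are*

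$$\mathsf X=2\sinh(\pi\theta)\mathsf Y-\mathsf B-\mathsf B^*,\qquad\mathsf Z=e^{\pi c}\mathsf B\mathsf Y^{-1}\mathsf X+e^{-\pi c}. \tag{5.1}$$

*In the quantum case $C_t^{\pm1}$ changes the degree by at most one.*

*Proof.* For $y=\varepsilon^2\zeta\le\varepsilon^{7/4}$ the equation is (B.1) up to $O(\varepsilon)$. For $y=1+\varepsilon\zeta/2$ with $|y-1|\le\varepsilon^{3/4}$ it is

$$i\partial_\zeta\Psi=\left[\begin{pmatrix}\zeta/2&a\\a^*&-\zeta/2\end{pmatrix}+O\big(\varepsilon(1+\zeta^2)\big)\right]\Psi .$$

The main part is a direct sum of copies of (B.2) and of free equations on $\ker a$. Use the model solutions in these two regions and Lemma 3.1 elsewhere.

Near $y=1$ we have $S=-2/(3\varepsilon^2)+\zeta^2/4+O(\varepsilon\zeta^3)$ and $r=(\varepsilon\zeta/4)(1+O(\varepsilon\zeta))$. All defects and jumps are then $O(\varepsilon^{1/4})$, provided the outer data $\lim|r|^{iM_\pm}f$ pass from $y=1^-$ to $y=1^+$ by

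$$\mathcal S=\begin{pmatrix}e^{-\pi\tilde L}&-b\\b^*&e^{-\pi L}\end{pmatrix}.$$

This defines $C_t$ as a product of unitary operators.

Let $G_\pm$ carry the value at $y=0$ of a solution of (3.5) to its datum at $1^-$, and put $R_0=G_+G_-^*$. By Appendix B, $\sigma_\theta$ acts on the data at $1^+$ as

$$\mathcal S\begin{pmatrix}2\sinh\pi\theta&R_0\\R_0^*&0\end{pmatrix}\mathcal S^*. \tag{5.2}$$

It remains to eliminate $R_0$. In the variable $y$, equation (3.5) with the upper sign is

$$if'=\Big(\frac{\tilde L}{y-1}-\frac L{y+1}\Big)f,$$

and the lower sign gives its image under $y\mapsto-y$. So $R_0$ is its transport from $-1^+$ to $1^-$, and $R_-$ is its transport from $-1^-$ to $-\infty$.

Continue the solution asymptotic to $(2/y)^{ic}$ along the upper side of the real axis, and compare with a large half-circle. This gives $R_-e^{-\pi L}R_0^*e^{\pi\tilde L}R_+^*=e^{\pi c}$, that is,

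$$R_+e^{-\pi\tilde L}R_0=e^{-\pi c}R_-e^{-\pi L}. \tag{5.3}$$

The $(1,1)$ block of (5.2) is

$$X'=2\sinh(\pi\theta)e^{-2\pi\tilde L}-e^{-\pi\tilde L}R_0b^*-bR_0^*e^{-\pi\tilde L}.$$

Since $b^*b=1-e^{-2\pi L}$, its $(2,1)$ block equals $b^*e^{\pi\tilde L}X'+e^{\pi L}R_0^*e^{-\pi\tilde L}$. Conjugating by $\operatorname{diag}(R_+,R_-)$ and using (5.3) gives (5.1). ∎

### 5.2. Energy estimate

Put $s=-t\ge1$. Let $\operatorname{Tr}$ mean the matrix trace, or the expectation of the sum over particles in a solution with values in $\mathfrak D$. Set

$$K=\operatorname{Tr}\big(\tfrac12p^2+\tfrac s2x^2+\tfrac12x^4-\theta x\big),\qquad\mathcal G=\tfrac12\operatorname{Tr}(xp+px).$$

Then $K_s=\frac12\operatorname{Tr}x^2$ and $\mathcal G_s=\operatorname{Tr}(-p^2+sx^2+2x^4-\theta x)$. Hence

$$\frac d{ds}\Big(\frac K{s^{1/2}}-\frac{\mathcal G}{4s^{3/2}}\Big)=\frac{3\operatorname{Tr}(\theta x-x^4)}{4s^{3/2}}+\frac{3\mathcal G}{8s^{5/2}}.$$

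The function $\theta x-x^4$ is bounded above, and $|\mathcal G|\le s^{-1/2}(K+\mathrm{const})$. Gronwall's inequality gives

$$\operatorname{Tr}a^*a=O(1),\qquad t\to-\infty. \tag{5.4}$$

### 5.3. Proof of Theorem 1.1(1)

The matrix $a$ is bounded by (5.4), and it satisfies

$$a'=-i\omega a+\frac{i\theta}{\sqrt{2\omega}}-\frac{i(a+a^*)^3}{2\omega^2}-\frac{a^*}{4\omega^2}.$$

Subtracting the scalar $\theta/(\omega\sqrt{2\omega})$ from $a$ removes the second term, at the cost of $O(|t|^{-7/4})$.

Now average over the rotation $a\mapsto e^{i\alpha}a$, by a change of variables that is $O(\omega^{-3})$-close to the identity. The resonant part of the cubic term is

$$aaa^*+aa^*a+a^*aa=3aL+[a,c].$$

The commutator generates a conjugation preserving the line of $v$, so it does not move $(\ell,\varphi)$. The averaged functions $\operatorname{tr}L^m$ thus have integrable derivatives, and the actions converge.

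Near a regular limit, the averaged equations are

$$\ell_j'=O(|t|^{-7/4}),\qquad\varphi_j'=\omega+\frac{3\ell_j}{2\omega^2}+O(|t|^{-7/4}),$$

with the same bounds for the first derivatives of the remainders. Put $\alpha_j=\varphi_j+\delta^-(\ell_j)+\Theta_j(\ell,0)$. In the variables $(\ell,\alpha)$, the vector field and its Lipschitz constant are $O(|t|^{-7/4}\ln^2|t|)$.

So $(\ell,\alpha)$ converges at a power rate. The problem with data at $t=-\infty$ has a unique solution, which is locally Lipschitz in the data. ∎

### 5.4. The quantum wave operator

**Lemma 5.2.** *Along some sequence $t\to-\infty$, the operators $\mathcal T(0,t)I_t$ converge strongly to a unitary operator $\Omega$ that commutes with $P$. Up to unimodular factors, $\mathcal T(0,t)\psi_\lambda^-(t)\to\Omega h_\lambda$ as $t\to-\infty$ without passing to a sequence.*

*Proof.* Shift all $x_j$ by $\theta/\omega^2$. In the variables $u$ this shift tends to zero. Up to a scalar, the generator in those variables becomes

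$$\omega\mathcal N+\omega^{-2}\sum_mB_m+O(|t|^{-7/4}).$$

Here $\mathcal N$ is the degree, $B_m$ changes the degree by $m$, and all terms are polynomials in $a_j,a_j^*$. Let $\Lambda'=\omega\mathcal N+\omega^{-2}B_0$. For $f\in\mathcal F$, the function

$$\Big(1-\omega^{-3}\sum_{m\ne0}B_m/m\Big)e^{-i\Lambda(t)}f$$

solves the equation up to an integrable error. With the scalar phase included in $\Lambda$, the operators $\mathcal T(0,t)I_te^{-i\Lambda(t)}$ therefore converge strongly to an isometry.

If $\psi$ is orthogonal to its range, then $I_t^*\mathcal T(t,0)\psi\to0$ weakly. By (5.4) and density this family is precompact, so $\psi=0$. Thus the isometry is unitary. Choose the sequence so that $e^{-i\Lambda(t)}$ converges in each degree.

It remains to see that $h_\lambda$ is an eigenvector of $B_0$. On symmetric vectors, $B_0$ is a multiple of the degree-preserving part of $P(a+a^*)^4P$. That part is

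$$P\big(2L^2+2\tilde L^2+L\tilde L+\tilde LL+aca^*-a^*ca\big)P .$$

The last two terms give a scalar, because $c=\hbar-g+ngP$ and $[\sum a_j,\sum a_j^*]=n\hbar$. The other terms preserve blocks, and each block has one symmetric line. ∎

## 6. Proofs of the main results

### 6.1. Proof of Theorem 1.1(2)–(4)

*The matrix $\Sigma_{11}$.* Let $t\to-\infty$, with $\ell^-$ regular. Multiply $R_+\tilde e_j$ and $R_-e_j$ by phases to obtain vectors $\tilde f_j$ and $f_j$ whose overlaps with $v$ are positive. By Lemma 3.2,

$$\mathsf Y\tilde f_j=Y_j\tilde f_j,\qquad\mathsf B\tilde f_k=\sqrt{Y_k(1-Y_k)}\;e^{i(\varphi_k+\delta^-(\ell_k)+\Theta_k)}\,e^{-\pi c}f_k .$$

The phase tends to $\alpha_k^-$.

By (5.3), $\mathsf Ye^{\pi c}f_k=Y_ke^{-\pi c}f_k$. Insert $e^{2\pi c}=\tau(1+(\tau^{-n}-1)P)$, pair with $\tilde f_j$, and use (3.6). This gives

$$(Y_k-\tau Y_j)\langle\tilde f_j,e^{-\pi c}f_k\rangle=(1-\tau)Y_j\sqrt{A_j\bar A_k}.$$

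So the matrices of $\mathsf B$ and $\mathsf X$ in the basis $\tilde f_j$ tend to (1.3).

Apply Proposition 5.1 and pass to a convergent subsequence of bases. In the limit basis, $\Sigma_{11}$ is the matrix (1.3) and $v$ is proportional to $(\sqrt{A_k})_k$. For an eigenvector $F_j$ not orthogonal to $v$, the formula for $\mathsf Z$ and (3.6) give

$$\frac{\langle v,\Sigma_{21}F_j\rangle}{\langle v,F_j\rangle}=\tau^{(n-1)/2}\Big(1+X_j\frac{\sum_ks_kF_{jk}}{\sum_k\sqrt{A_k}F_{jk}}\Big). \tag{6.1}$$

*Parts (2) and (3).* If the solution is not captured, Proposition 4.2 gives $\det\mathsf X=0$. Suppose it is captured. By Proposition 4.1, the vectors $\omega^{ic}R_+\tilde e_j$ form an orthonormal basis in which

$$\Sigma_{11}=\operatorname{diag}\big(\xi_je^{\pi\theta\xi_j-2\pi\ell_j(t)}\big)+O(\varepsilon^{1/4}).$$

Hence $\det\mathsf X\ne0$, the spectrum is simple, and (1.4) holds with error $O(\varepsilon^{1/4})$.

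If $\ell^+$ is regular, use Proposition 4.1 with $e=e^{i\varphi_j}e_j$, together with Lemma 3.2. They show that $\langle v,F_j\rangle\ne0$ and that (6.1) is nonzero, with argument

$$\arg\xi_j+\varphi_j(t)+\delta^+(\ell_j(t),\xi_j)+\Theta_j+o(1).$$

Since $\varepsilon^{1/4}\ln t\to0$, we may replace $\ell_j(t)$ by $\ell_j^+$. This proves (1.5).

*Part (4).* For $t<0$, the actions are fixed functions of the canonical variables $\sqrt\omega x_j$ and $x_j'/\sqrt\omega$. The nonregular points form a proper algebraic subset. So the set of points with actions at most $M$ and within $\delta$ of nonregular values has a volume that is independent of $t$ and tends to $0$ with $\delta$. By Liouville's theorem and Fatou's lemma, $\ell^-$ is regular almost everywhere.

The other two conditions fail only where

$$\det\mathsf X\cdot\det(\mathsf X-e^{\pi\theta})\det(\mathsf X+e^{-\pi\theta})\prod_{j\ne k}(X_j-\tau X_k)=0 .$$

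The left side is real analytic in $(\ell^-,\alpha^-)$. It is not identically zero. Indeed, for $\alpha^-=0$ and large, widely separated actions, $(Y_jY_k)^{-1/4}\mathsf X_{jk}\to-2\delta_{jk}$, so that $|X_j|\asymp\sqrt{Y_j}$. Its zero set is therefore null. The locally Lipschitz map of Section 5.3 carries it to a null set of initial data. ∎

### 6.2. Proof of Theorem 1.2

Refine the sequence of Lemma 5.2 so that:

- $C_t^{\pm1}\to C^{\pm1}$ strongly;
- $\omega^{ic}$ converges, and $e^{i\delta^-(\ell)}$ converges for each $\ell\in\operatorname{spec}\tilde L$;
- $\mathcal T_0(0,t)I_t$ converges weakly to a contraction $\Omega_0$.

The contraction $\Omega_0$ commutes with $\sigma_1$. Put $\Sigma=C^*\sigma_\theta C$. Then $P\Sigma_{11}^mP=P\mathsf X^mP$, where $\mathsf X$ is (5.1) with the limiting phases.

**Step 1. Outgoing states are approximate eigenvectors.** Let $\Psi$ be a curve at a time $t>0$. Apply Lemma 2.1 to $\Psi$ and the curves of Proposition 5.1, and pass to the limit along the sequence. Since $f$ is arbitrary,

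$$\big\|C^*\Omega_0^*\mathcal T_0(0,t)\Psi_0-\Omega^*\mathcal T(0,t)\Psi_\infty\big\|\le\operatorname{def}\Psi .$$

The operator $C^*\Omega_0^*\mathcal T_0(0,t)$ intertwines $\sigma_\theta$ with $\Sigma$. Put $J_t=\Omega^*\mathcal T(0,t)I_t\,\omega^{ic}$. On the block labeled by $X\in\mathcal X$, Proposition 4.1 with $\ell=\ell_j+\hbar$ gives

$$\Sigma_{11}J_tR_+\tilde e_j=qX_j\,J_tR_+\tilde e_j+o(1),\qquad t\to\infty.$$

The map $J_t$ commutes with $P$ and is asymptotically isometric. Expand $v$ in the vectors $R_+\tilde e_j$ and use (3.6):

$$\big(P\mathsf X^mP-q^m\mathfrak m_m(X)\big)J_tv\to0,\qquad\mathfrak m_m(X):=\frac1{[n]}\sum_jA_j(X)X_j^m. \tag{6.2}$$

We may sum over all $j$, because $A_j(X)=0$ unless $j$ begins a run. The identity

$$\prod_j\frac{\tau u-X_j}{u-X_j}=1+(\tau-1)\sum_j\frac{A_j(X)\,u}{u-X_j}$$

shows that $\mathfrak m_1,\dots,\mathfrak m_n$ generate the symmetric polynomials. It also gives $\mathfrak m_1=\tau^{n-1}\mathsf e/[n]$, where $\mathsf e=\sum X_j$.

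**Step 2. The first moment.** Let $Y_j=q^{\lambda_j}\tau^{n-j}$. Let $T_j$ multiply the $j$th variable by $q$, and let $\lambda+1_j$ be $\lambda$ with a box added in row $j$.

By (5.1) and (3.6), the operator $[n]q^{-1}\tau^{1-n}P\mathsf XP$ has diagonal entries $2\sinh(\pi\theta)\sum Y_j$ in the basis $h_\lambda$. Its only other entries join $\lambda$ to $\lambda+1_j$. They have modulus

$$\big(Y_j(1-qY_j)A_j(Y)\bar A_j(T_jY)\big)^{1/2}. \tag{6.3}$$

By Lemma 3.2, the raising entry has argument $\pi+\delta^-(\ell_j+\hbar)+\sum_{k\ne j}F(\ell_j-\ell_k)$, where

$$F(d)=\arg\frac{\Gamma(1+id)\,\Gamma(1+i(d+\hbar))}{\Gamma(1+i(d+g))\,\Gamma(1+i(d+\hbar-g))}.$$

Since $F(-d-\hbar)=-F(d)$, adding two boxes in either order gives the same total phase. The sum of the phases along a path from $\emptyset$ to $\lambda$ therefore depends only on $\lambda$. Multiplying each block by the resulting phase makes all off-diagonal entries positive.

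Let $\hat h_\lambda$ be the rephased basis, and identify $\hat h_\lambda$ with $Q_\lambda/\|Q_\lambda\|\in\ell^2(\mathsf w)$. By Proposition C.1,

$$P\mathsf X^mP=\text{multiplication by }q^m\mathfrak m_m \tag{6.4}$$

holds for $m=1$.

**Step 3. Higher moments.** Suppose first that $q,\tau,e^{\pi\theta}$ are algebraically independent. The closure of $\mathcal X$ consists of configurations of the same form with at most $n$ points, completed by zeros. The function $\mathsf e$ is injective on this compact set, and the points of $\mathcal X$ are isolated in it.

So $\mathsf e(X)$ is a simple isolated eigenvalue of multiplication by $\mathsf e$. By (6.2) with $m=1$, the vector $J_tv$ tends, up to a phase, to the unit vector supported at $X$. These unit vectors form a basis. Hence (6.2) gives (6.4) for every $m$.

The rephasing in Step 2 removes $\delta^-$ from $\mathsf X$. The entries of $P\mathsf X^mP$ in the basis $\hat h_\lambda$ are then finite sums that depend continuously on $(\hbar,\kappa,\theta)$. By Proposition C.1, the entries of the right side of (6.4) are continuous too. So (6.4) holds for all parameters.

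**Step 4. Conclusion.** For all parameters, $(\mathfrak m_1,\dots,\mathfrak m_n)$ is injective on the closure of $\mathcal X$. By (6.2) and (6.4), $J_tv$ tends, up to a phase, to the unit vector $\mathsf w(X)^{-1/2}\mathbf 1_X$.

Let $\Phi_X^+$ be the image of this vector under $\Omega$, and put $\Phi_\lambda^-=\Omega\hat h_\lambda$. Since $I_tv=\psi_X^+(t)+o(1)$, the theorem follows from this limit and Lemma 5.2. ∎

## Appendix A. Hypergeometric parametrix

We prove Lemma 3.2 by the classical series computation for a hypergeometric system with a rank-one residue.

Let $M=M_\pm$, and let $e$ be an eigenvector in one well, $Me=\mu e$. Let $\Pi'$ project on the other well, with $\Pi'=0$ for $t<0$. The substitution $\hat f=(1-\Pi'+\sqrt r\,\Pi')f$ turns (3.5) into

$$i\hat f'=\Big(\frac Kr+\frac c{1-r}\Big)\hat f,\qquad K=M+\frac i2\Pi'+(1-\Pi')c\,\Pi'.$$

We have $Ke=\mu e$. Both $K$ and $K-ngP$ are block triangular. Their diagonal parts are $M+\frac i2\Pi'$ and $M-c_d+\hbar-g+\frac i2\Pi'$.

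Write $\hat f=(1-r)^{i(\hbar-g)}r^{-i\mu}\sum_m\chi_mr^m$ with $\chi_0=e$, and put $S_m=\sum_{l\le m}\langle v,\chi_l\rangle$. The recursion is $(\mu+im-K)\chi_m=ngS_{m-1}v$. Hence

$$S_m=S_{m-1}\frac{\det(\mu+im-K+ngP)}{\det(\mu+im-K)}.$$

It follows that $S_m=m^{-ing}(S_*+o(1))$, where

$$S_*=\langle v,e\rangle\frac{\prod_{k\in\operatorname{spec}K}\Gamma(1-i(\mu-k))}{\prod_{k\in\operatorname{spec}(K-ngP)}\Gamma(1-i(\mu-k))}.$$

As $r\to1$,

$$(1-r)\sum_mS_mr^m=\Gamma(1-ing)(1-r)^{ing}S_*+o(1).$$

Therefore $\langle v,R_\pm e\rangle=\Gamma(1-ing)S_*$. Inserting the spectra from (3.2) proves the lemma. ∎

## Appendix B. Bessel, parabolic cylinder and confluent hypergeometric parametrices

The expansions below are standard [DLMF, Chapters 10, 12, 13]. They hold with error $O(1/|\zeta|)$, uniformly for bounded $\ell\ge0$. In each case $k\in\mathbb C^2$ is a constant coefficient vector.

**Bessel functions.** Solutions of

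$$iu'=-(\sigma_3+\theta\sigma_1/\zeta)u \tag{B.1}$$

behave like $e^{i\zeta\sigma_3}k$ as $\zeta\to\infty$. The solution with components $\sqrt\zeta\,(J_{i\theta-1/2}\pm iJ_{i\theta+1/2})$ has $\sigma_1=1$ at the origin, and its $k$ is proportional to $(e^{\pi\theta/2},e^{-\pi\theta/2})$. By unitarity, $\sigma_\theta$ at the origin acts on $k$ as

$$\begin{pmatrix}2\sinh\pi\theta&1\\1&0\end{pmatrix}.$$

**Parabolic cylinder functions.** Solutions of

$$iu'=(\zeta\sigma_3/2+\sqrt\ell\,\sigma_1)u \tag{B.2}$$

behave like $e^{-i(\zeta^2/4+\ell\ln|\zeta|)\sigma_3}k^\pm$ as $\zeta\to\pm\infty$. The solution with $u_2=D_{-1-i\ell}(-e^{i\pi/4}\zeta)$ gives the Landau–Zener formula

$$k^+=\begin{pmatrix}e^{-\pi\ell}&-\bar b_\ell\\b_\ell&e^{-\pi\ell}\end{pmatrix}k^-,\qquad b_\ell=\frac{e^{-3\pi i/4}\sqrt{2\pi\ell}\,e^{-\pi\ell/2}}{\Gamma(1+i\ell)}.$$

**Confluent hypergeometric functions.** Solutions of

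$$iu'=\big((\zeta/4-\vartheta/\zeta)\sigma_3+\sqrt\ell\,\sigma_1\big)u \tag{B.3}$$

behave like $e^{-i(\zeta^2/8+(2\ell-\vartheta)\ln\zeta)\sigma_3}k$ as $\zeta\to\infty$. The unit solution with $u_1(0)=0$ has

$$u_2=\zeta^{-i\vartheta}e^{i\zeta^2/8}\,{}_1F_1\big(-i\ell;\tfrac12-i\vartheta;-i\zeta^2/4\big).$$

Its coefficient vector is

$$k^\circ=\Gamma(\tfrac12-i\vartheta)\,e^{-\pi\ell/2}\left(\frac{\sqrt\ell\,e^{\pi\vartheta/2-i\pi/4}\,4^{i(\ell-\vartheta)}}{\Gamma(1-i\ell)},\ \frac{4^{-i\ell}}{\Gamma(\frac12+i(\ell-\vartheta))}\right). \tag{B.4}$$

## Appendix C. Al-Salam–Carlitz polynomials

The weight and the orthogonality are special cases of Stokman's results [Sto]. The recurrence is [BF2, Proposition 4.2]. We include a proof for all $\kappa>0$ in our normalization.

**Proposition C.1.** *The polynomials $Q_\lambda$ form an orthogonal basis of $\ell^2(\mathsf w)$. They and the moments of $\mathsf w$ are continuous in the parameters. In the normalized basis, multiplication by $\mathsf e$ has diagonal entries $2\sinh(\pi\theta)\sum Y_j$, entries (6.3) between $\lambda$ and $\lambda+1_j$, and no others.*

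*Proof.* Put $\gamma=2\sinh\pi\theta$ and $A_j^-=\bar A_j\cdot(1+\gamma X_j-X_j^2)$. Let $u$ be a polynomial symmetric in all variables but one, and let $u_j$ be $u$ with $X_j$ as the distinguished variable. We claim that

$$\sum_{X\in\mathcal X}\mathsf w(X)\sum_jX_j^{-1}\big(A_jT_ju_j-A_j^-u_j\big)=0. \tag{C.1}$$

The inner sum is a symmetric polynomial. By (1.6), the value of $\mathsf wA_j/X_j$ at $X$ equals the value of $\mathsf wA_j^-/X_j$ at $T_jX$. Moreover, $A_j$ vanishes when $T_jX\notin\mathcal X$, and $A_j^-$ vanishes when $T_j^{-1}X\notin\mathcal X$. So the sum over $\mu_1,\nu_1\le M$ telescopes to terms with $\mu_1=M$ or $\nu_1=M$.

As $M\to\infty$, one point in each such term tends to $0$, from the right or from the left. Its pair factor with another point $X_i$ tends to $|X_i|^{2\kappa}$. There is an extra $q$-periodic factor $\Xi$ when the small point is positive and $X_i<0$. The ratio $N_{k-1}/N_k$ compensates for exactly these factors. The two kinds of boundary terms have opposite signs, and they cancel by dominated convergence. This proves (C.1).

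Define

$$E=\sum_jX_j^{-1}A_j(1-T_j),\qquad\mathcal D=\sum_jX_j^{-2}\big(q^{-1}A_j(T_j-1)+A_j^-(T_j^{-1}-1)\big).$$

Let $f,f'$ be symmetric polynomials. Taking $u_j=(fT_j^{-1}f'-f'T_j^{-1}f)/X_j$ in (C.1) shows that $\mathcal D$ is symmetric. Taking $u_j=fT_j^{-1}f'$ gives

$$E^*=\sum_jX_j^{-1}(A_j-A_j^-T_j^{-1}),\qquad\frac q{1-q}[\mathcal D,\mathsf e]=E-E^*. \tag{C.2}$$

The degree-preserving part of $\mathcal D$ is a constant minus Macdonald's operator with parameters $q^{-1},\tau^{-1}$. Hence

$$\mathcal DQ_\lambda=\Big(\mathrm{const}-\sum_jY_j^{-1}\Big)Q_\lambda.$$

This gives orthogonality for generic parameters. The moments are continuous by dominated convergence, so orthogonality holds in general. The support is bounded, so the polynomials are dense.

Put

$$G_{ji}=\frac{(\tau Y_j-Y_i)(qY_j-\tau Y_i)}{\tau(Y_j-Y_i)(qY_j-Y_i)}.$$

We use two known formulae.

- The coefficient of $P_{\lambda+1_j}$ in $\mathsf eP_\lambda$ is $\prod_{i<j}G_{ji}$ [Mac, VI.6].
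- The polynomial $EP_\mu$ involves only partitions obtained from $\mu$ by removing one box. The coefficient of $P_\lambda$ in $EP_{\lambda+1_j}$ is $(1-qY_j)\prod_{i>j}G_{ji}$. This is Lassalle's formula; see [BF2, (4.8), (4.10)].

The first formula gives the raising part of $\mathsf e$ on the $Q_\lambda$. Since $E^*$ raises the degree by at most one, $E$ acts on the $Q_\lambda$ as it does on the $P_\lambda$. By (C.2), the coefficient of $Q_\lambda$ in $\mathsf eQ_{\lambda+1_j}$ is then $Y_j(1-qY_j)\prod_{i>j}G_{ji}$. The product of the raising and lowering coefficients is the square of (6.3).

Finally, the part of $\mathcal D$ of degree $-1$ is $-\gamma$ times the operator $E$ with inverted parameters. The eigenvalue equation therefore gives

$$Q_\lambda=P_\lambda-\frac\gamma{1-q}EP_\lambda+(\text{lower degrees}).$$

So the degree-preserving part of $\mathsf e$ is $\gamma[E,\mathsf e]/(1-q)=\gamma\sum A_jT_j$. Its eigenvalue is $\gamma\sum Y_j$. ∎

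## References

[AH] B. Amri, A. Hammi, Dunkl–Schrödinger operators, *Complex Anal. Oper. Theory* 13 (2019).

[BCR] M. Bertola, M. Cafasso, V. Rubtsov, Noncommutative Painlevé equations and systems of Calogero type, *Comm. Math. Phys.* 363 (2018).

[BF1] T. H. Baker, P. J. Forrester, Nonsymmetric Jack polynomials and integral kernels, *Duke Math. J.* 95 (1998).

[BF2] T. H. Baker, P. J. Forrester, Multivariable Al-Salam & Carlitz polynomials associated with the type A q-Dunkl kernel, arXiv:q-alg/9706006.

[DLMF] NIST Digital Library of Mathematical Functions.

[FIKN] A. S. Fokas, A. R. Its, A. A. Kapaev, V. Yu. Novokshenov, *Painlevé Transcendents: The Riemann–Hilbert Approach*, AMS, 2006.

[Hag] G. A. Hagedorn, Proof of the Landau–Zener formula in an adiabatic limit with small eigenvalue gaps, *Comm. Math. Phys.* 136 (1991).

[IK] A. R. Its, A. A. Kapaev, The method of isomonodromy deformations and connection formulas for the second Painlevé transcendent, *Math. USSR Izv.* 31 (1988).

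[IP] A. Its, A. Prokhorov, On β = 6 Tracy–Widom distribution and the second Calogero–Painlevé system, arXiv:2010.06733.

[JRS] S. Jansen, M.-B. Ruskai, R. Seiler, Bounds for the adiabatic approximation with applications to quantum computation, *J. Math. Phys.* 48 (2007).

[Kap] A. A. Kapaev, Global asymptotics of the second Painlevé transcendent, *Phys. Lett. A* 167 (1992).

[Kat] T. Kato, Integration of the equation of evolution in a Banach space, *J. Math. Soc. Japan* 5 (1953).

[KS] F. Knop, S. Sahi, A recursion and a combinatorial formula for Jack polynomials, *Invent. Math.* 128 (1997).

[Mac] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed., Oxford, 1995.

[MB] F. Mobasheramini, M. Bertola, Quantization of Calogero–Painlevé system and multi-particle quantum Painlevé equations II–VI, *SIGMA* 17 (2021).

[Nek] N. Nekrasov, On a duality in Calogero–Moser–Sutherland systems, arXiv:hep-th/9707111.

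[NS] M. Nazarov, E. Sklyanin, Integrable hierarchy of the quantum Benjamin–Ono equation, *SIGMA* 9 (2013).

[Rui] S. Ruijsenaars, Action-angle maps and scattering theory for some finite-dimensional integrable systems III, *Publ. RIMS* 31 (1995).

[Rum] I. Rumanov, Painlevé representation of Tracy–Widom$_\beta$ distribution for β = 6, arXiv:1408.3779.

[Sin] N. A. Sinitsyn, Multivariable Painlevé-II equation: connection formulas for arbitrary system size, arXiv:2609.14996.

[Sto] J. V. Stokman, Multivariable big and little q-Jacobi polynomials, *SIAM J. Math. Anal.* 28 (1997).

[SYCPS] N. A. Sinitsyn, E. A. Yuzbashyan, V. Y. Chernyak, A. Patra, C. Sun, Integrable time-dependent quantum Hamiltonians, *Phys. Rev. Lett.* 120 (2018).

[Tak] K. Takasaki, Painlevé–Calogero correspondence revisited, *J. Math. Phys.* 42 (2001).

[WX] Wang, Xu, The Tracy–Widom distribution for β = 2n and the matrix Painlevé II equation, arXiv:2612.26475.
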